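\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\prob}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{An Elementary Proof of the Capacity Bounds\\ for Rewired Small-World Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Costa and Barros stated that a ring lattice with $n$ nodes and degree $k$, once randomly rewired, has a minimum cut between $k-\sqrt{2(d+2)k\ln n}$ and $k$ with probability $1-O(n^{-d})$. Their argument rests on Karger's theorem for independently sampled edges. We give an elementary proof that uses neither this theorem nor its cut-counting bound, and that accounts for the dependence between rewired edges. It covers every degree and every rewiring probability in the model without multiple edges, where an edge stays in place if it has no admissible target. The main observation is that consecutive nodes have almost the same neighbors, so that the expected value of a cut grows with its number of arcs. A single union bound then proves the theorem for $k\le n^{3/5}$, as well as the companion theorem on added shortcuts. Larger $k$ also requires a lemma on the minimum degree.
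\end{abstract}

\section{Introduction}

\subsection{Small-World Graphs}

A few random links are enough to shorten the paths of a ring lattice while leaving most of its clustering intact. The links may replace lattice edges, as in the model of Watts and Strogatz~\cite{ws}, or be added to them, as in that of Newman and Watts~\cite{nw}. For communication, one also wants to know the {\it capacity} of the resulting network, that is, its global minimum cut. Rewiring removes edges and could therefore create a bottleneck. The central result of Costa and Barros~\cite[Theorem~3]{cb} says that this is unlikely: with probability $1-O(n^{-d})$, a lattice of degree $k$ loses at most $\sqrt{2(d+2)k\ln n}$ of its capacity. Our aim is to prove this directly.

\subsection{Related Work}

The argument in~\cite{cb} estimates the probability of each edge, finds the minimum cut of the graph weighted by these estimates, and applies the sampling theorem of Karger~\cite{karger}. That theorem rests in turn on a count of the near-minimum cuts of an arbitrary graph, usually obtained by random contraction. Ghaffari and Kuhn~\cite{gk} avoid cut counting, but their sampling theorem concerns connectivity and not the value of the minimum cut.

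Both sampling theorems assume independent edges, which rewiring does not provide, so the argument in~\cite{cb} has a gap. In a later paper~\cite{cb2}, Costa and Barros describe the dependence as intractable and pass to a variant with independent edges. Their bound for that variant is informative only when $pk$ is at least of order $\sqrt{n\ln n}$, where $p$ is the rewiring probability. Meunier and O'Rourke~\cite{mo} handle a similar dependence by coupling, in order to study eigenvalues. We know of no earlier complete proof of the capacity bound for rewiring.

Several of our tools are borrowed. Counting the subsets of a ring by their arcs is standard, and Addario-Berry and Lei~\cite{al} do so for the Newman--Watts model. Lemma~\ref{lem:tail} is the Chernoff bound in its martingale form~\cite{freedman}. The step from degrees to cuts with a small side goes back to Chartrand~\cite{chartrand}. Exponential potentials like that of Lemma~\ref{lem:degree} are familiar from load balancing~\cite{ptw}.

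\subsection{Our Contributions}

\begin{itemize}
\item {\it An Inequality for Arcs:} We bound the expected value of a cut in terms of its number of arcs. This replaces both the general cut-counting theorem and the computation of the weighted minimum cut.

\item {\it Capacity with Added Shortcuts:} We recover \cite[Theorem~2]{cb} in a few lines.

\item {\it Capacity with Rewiring:} We prove \cite[Theorem~3]{cb}, with its original constant, for all $k$ and $p$. As in the proof given there, multiple edges are forbidden. We add the convention that an edge with no admissible target stays in place. For $k\le n^{3/5}$, the dependence between edges costs only one correction term. For larger $k$, it also calls for a separate estimate of the degrees.
\end{itemize}

Section~\ref{sec:models} defines the models. Section~\ref{sec:cap} contains the main argument, Section~\ref{sec:dense} completes it for dense lattices, and Section~\ref{sec:end} closes with some remarks.

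\section{Classes of Small-World Networks}
\label{sec:models}

The nodes are the integers modulo $n$, and $\operatorname{dist}(u,v)$ denotes distance along the ring. Throughout, $k$ is even, $2\le k\le n-1$, $m=n-1-k$ and $0\le p\le1$.

\begin{definition}[Ring Lattice]
Two distinct nodes form a {\it lattice pair} if their distance is at most $k/2$. The {\it ring lattice} has an edge on each lattice pair. Every node thus lies in $k$ lattice pairs and $m$ non-lattice pairs.
\end{definition}

\begin{definition}[Network with Shortcuts]
Starting from the ring lattice, place an edge on each non-lattice pair independently with probability $p$.
\end{definition}

\begin{definition}[Network with Rewiring]
\label{def:rew}
Start from the ring lattice, and call a non-lattice pair {\it free} as long as it carries no edge. In {\it lap} $j=1,\dots,k/2$, the nodes take turns in clockwise order. At its turn, node $u$ tosses a coin for the edge $\{u,u+j\}$. On heads, which has probability $p$, the edge moves to a uniformly chosen free pair containing $u$. On tails, or if there is no such pair, it stays.
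\end{definition}

A {\it cut} is a partition of the nodes into two nonempty sides, $S$ and its complement. Its value $X(S)$ is the number of edges that cross it, and the {\it capacity} is the least value of a cut. We fix $d>0$. {\it With high probability} means with probability $1-O(n^{-d})$, where the implied constant depends only on $d$. In particular, we may assume that $n$ is large.

\section{Capacity Results for Small-World Networks}
\label{sec:cap}

\subsection{Preliminaries}

An {\it arc} of $S$ is a maximal run of consecutive nodes of $S$. A cut with $r$ arcs on each side is determined by the $2r$ places where the ring changes side, so there are $\binom{n}{2r}$ such cuts.

Give each pair a weight $w(u,v)$, equal to $w_1\ge0$ on lattice pairs and to $w_2\ge0$ on non-lattice pairs, and put $w(u,u)=0$. Write
\[
c=kw_1+mw_2,\qquad W=\max\{w_1,w_2\},
\]
and let $\mu(S)$ be the total weight of the pairs that cross the cut.

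\begin{lemma}
\label{lem:arcs}
\begin{enumerate}
\item[(a)] If $S$ has $r$ arcs, then $\mu(S)\ge (r+1)c/2-3rW$.
\item[(b)] If each side has at least $t$ nodes, then $\mu(S)\ge t(c-4tW)/2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\mu_v$ be the weight of the crossing pairs that contain $v$, so that $\sum_v\mu_v=2\mu(S)$. The functions $w(i,\cdot)$ and $w(i+1,\cdot)$ both sum to $c$. They can differ only at the four nodes $i$, $i+1$, $i-k/2$ and $i+1+k/2$, and by at most $W$ at each. Hence, for $i\in S$ and $j\notin S$,
\begin{equation}
\label{eq:pair}
\mu_i+\mu_j=\sum_{x\notin S}w(i,x)+\sum_{x\in S}w(j,x)
\ge c-\frac12\sum_x|w(i,x)-w(j,x)|\ge c-2W\operatorname{dist}(i,j).
\end{equation}

(a) Mark the last node $i$ of each arc of $S$ and its successor $i+1$. These $r$ pairs are disjoint, so by (\ref{eq:pair}) the marked nodes contribute at least $r(c-2W)$ to $\sum_v\mu_v$. Now consider (\ref{eq:pair}) for just one of the pairs. Its two sums together have one term for each node $x$, and that term is at most $\min\{W,\mu_x\}$. The unmarked nodes therefore contribute at least $c-2W-2rW$. Adding up, $2\mu(S)\ge(r+1)c-6rW$.

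(b) Delete from the ring two consecutive surviving nodes on opposite sides, and do this $t$ times. We obtain $t$ disjoint pairs, each at distance less than $2t$. Sum (\ref{eq:pair}) over them.
\end{IEEEproof}

Part (b) is needed only in Section~\ref{sec:dense}. Next we record a tail bound that does not require independence.

\begin{lemma}
\label{lem:tail}
Let $X$ be a finite sum of indicators revealed one at a time. Let $q_i$ be the probability that the $i$th equals $1$, given the past, and let $Q=\sum_i q_i$. For $0<\eta<1$, $a>0$ and any real $\nu$,
\[
\prob\big(X\le(1-\eta)a,\ Q\ge\nu\big)\le\exp\big(-\eta^2a/2-\eta(\nu-a)\big).
\]
\end{lemma}

\begin{IEEEproof}
Since $1-\eta q_i\le e^{-\eta q_i}$, successive conditioning gives $\E[(1-\eta)^Xe^{\eta Q}]\le1$. Apply Markov's inequality and use $(1-\eta)\ln(1-\eta)\ge-\eta+\eta^2/2$.
\end{IEEEproof}

The two lemmas combine into the bound that takes the place of Karger's theorem.

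\begin{cor}
\label{cor:main}
Let $W\le1$, $c>0$, $D\ge0$ and $\epsilon=\sqrt{2(d+2)\ln(n)/c}$. Consider a random network in which each $X(S)$ is a sum as in Lemma~\ref{lem:tail}, with $Q(S)\ge\mu(S)-D$ whenever $X(S)\le c$. Then the capacity is less than $(1-\epsilon)c$ with probability at most $44\,e^{\epsilon D}n^{-d}$.
\end{cor}

\begin{IEEEproof}
We may assume $\epsilon<1$. If $S$ has $r$ arcs, Lemma~\ref{lem:arcs}(a) gives
\[
\epsilon(\mu(S)-c)\ge\epsilon(r-1)c/2-3r\ge\epsilon^2(r-1)c/2-3r .
\]
By Lemma~\ref{lem:tail} with $\eta=\epsilon$, $a=c$ and $\nu=\mu(S)-D$,
\[
\prob\big(X(S)\le(1-\epsilon)c\big)\le e^{-r\epsilon^2c/2+3r+\epsilon D}=e^{3r+\epsilon D}\,n^{-(d+2)r}.
\]
There are at most $n^{2r}/(2r)!$ such cuts, and $\sum_{r\ge1}e^{3r}/(2r)!<44$.
\end{IEEEproof}

\subsection{Capacity Bounds with Added Shortcuts}

\begin{theorem}
\label{th:short}
Let $c=k+mp$ and $\epsilon=\sqrt{2(d+2)\ln(n)/c}$. With high probability, the network with shortcuts has capacity in $[(1-\epsilon)c,(1+\epsilon)c]$.
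\end{theorem}

\begin{IEEEproof}
Take $w_1=1$ and $w_2=p$. The edges are independent, so $Q(S)=\mu(S)$, and Corollary~\ref{cor:main} with $D=0$ gives the lower bound.

The capacity is at most the average degree $2N/n$, where the number of edges $N$ has mean $nc/2$. The usual Chernoff bound gives
\[
\prob\big(N\ge(1+\epsilon)\E N\big)\le e^{-\epsilon^2\E N/(2+\epsilon)}=n^{-(d+2)n/(2+\epsilon)},
\]
which is at most $n^{-d}$ for large $n$.
\end{IEEEproof}

\subsection{Capacity Bounds with Rewiring}

For rewiring with $m\ge1$ we use the weights $w_1=1-p$ and $w_2=pk/m$, so that $c=k$. Each edge reaches its final position at its own turn. Thus $X(S)$ is a sum of indicators as in Lemma~\ref{lem:tail}, one for each turn. The dependence between them is mild on a cut of small value, since few of its pairs have been used up.

\begin{lemma}
\label{lem:comp}
For $m\ge1$, every cut of the network with rewiring satisfies $Q(S)\ge\mu(S)-w_2X(S)$.
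\end{lemma}

\begin{IEEEproof}
Let $m_u$ be the number of crossing non-lattice pairs at $u$, and let $X_u$ be the number of crossing edges at $u$ in the final network. At each turn of $u$, there are at most $m$ free pairs at $u$, and at least $m_u-X_u$ of them cross. So the edge is moved to a crossing pair with conditional probability at least $p(m_u-X_u)/m$. In addition, if the edge already crosses, it stays with probability at least $1-p$. Each node has $k/2$ turns. Therefore, if $\ell$ lattice pairs cross,
\[
Q(S)\ge(1-p)\ell+\frac{pk}{2m}\sum_u(m_u-X_u)=\mu(S)-w_2X(S).
\]
\end{IEEEproof}

We can now state the main theorem.

\begin{theorem}
\label{th:main}
Let $\epsilon=\sqrt{2(d+2)\ln(n)/k}$. For all $k$ and $p$, the network with rewiring of Definition~\ref{def:rew} has capacity in $[(1-\epsilon)k,k]$ with high probability.
\end{theorem}

\begin{IEEEproof}[Proof for $k\le n^{3/5}$]
There are always $nk/2$ edges, so some node has degree at most $k$. This gives the upper bound, for every $k$. By Lemma~\ref{lem:comp}, Corollary~\ref{cor:main} applies with $D=w_2k$, since $W\le1$ for large $n$. As $\epsilon D\le\epsilon k^2/m=O(k^{3/2}\sqrt{\ln n}/n)=o(1)$, the lower bound follows.
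\end{IEEEproof}

{\it Remark:} Read literally, \cite[Definition~4]{cb} draws the target from all $m$ non-lattice pairs at $u$, which permits parallel edges. If these are counted with multiplicity, then $Q(S)=\mu(S)$. Corollary~\ref{cor:main} with $D=0$ then proves the theorem whenever $m\ge1$ and $pk\le m$, in particular for all $k<n/2$, and the next section is not needed. That reading does require some restriction: for $k=n-2$ and $p=1$, every edge ends up joining antipodal nodes. The same application of Corollary~\ref{cor:main} gives the lower bound $(1-\epsilon)k$ for the independent variant of~\cite{cb2}, which is defined when $pk\le m$.

\section{Capacity Bounds for Dense Lattices}
\label{sec:dense}

It remains to prove the lower bound of Theorem~\ref{th:main} when $k>n^{3/5}$. Here $\epsilon=o(1)$ and $\epsilon^3k=o(1)$. The correction in Lemma~\ref{lem:comp} may now be too large for cuts with a small side, so we control those cuts through the degrees. The idea is that a node with more free pairs than its partners attracts more new edges.

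We use two standard inequalities. By Harris's inequality~\cite{harris}, $\E[fg]\le\E f\,\E g$ when $f$ is a nondecreasing and $g$ a nonincreasing function of the same independent coins. By the maximal inequality, a nonnegative supermartingale $(M_j)$ ever reaches a level $y>0$ with probability at most $\E M_0/y$.

\begin{lemma}
\label{lem:degree}
For $k>n^{3/5}$, with high probability every node of the network with rewiring has degree at least $(1-\epsilon)k$.
\end{lemma}

\begin{IEEEproof}
Put $\lambda=3\epsilon/2$, $z=e^\lambda$ and $\theta=p(1-1/z)$. For large $n$ we have $\theta\le\lambda\le1/2$. Let $a_v$ be the current number of free pairs at $v$, and let $\Phi=\sum_va_vz^{a_v}$.

{\it The potential decreases in each lap.} Condition on the state at the start of a lap, and write $u\sim v$ if $\{u,v\}$ is then free. Let each node with $a_u\ge1$ draw one of its free pairs in advance, uniformly and independently, and {\it propose} it if its coin shows heads. At its turn, a proposer takes its proposal if that pair is still free. Otherwise it draws again among its remaining free pairs, if any. This generates the lap with the correct distribution, and no proposed pair is free afterwards. So the new value of $\Phi$ is at most $\Phi^*=\sum_vb_vz^{b_v}$, where $b_v$ counts the free pairs at $v$ proposed by neither end.

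Fix $v$ with $a_v\ge1$, and let $y\le a_v$ count the nodes $u\sim v$ that do not propose $\{u,v\}$. Given $y$, we have $b_v=y-1$ with probability $py/a_v$, and $b_v=y$ otherwise. Since $\theta\le1/2$,
\[
\E[b_vz^{b_v}\mid y]\le y(1-\theta y/a_v)z^y\le(1-\theta)a_vz^y .
\]
By independence and then Jensen's inequality,
\[
a_v\E z^y=a_vz^{a_v}\prod_{u\sim v}(1-\theta/a_u)
\le a_vz^{a_v}e^{-\theta\sum_{u\sim v}1/a_u}
\le e^{-\theta}\sum_{u\sim v}e^{\lambda a_v+\theta(1-a_v/a_u)} .
\]
Sum over $v$, and group the two terms that belong to each free pair. If $a_v\ge a_u$ and $s=\theta(a_v-a_u)/a_u$, these add up to at most $e^{\lambda a_v-s}+e^{\lambda a_u+s}$. This is at most $z^{a_v}+z^{a_u}$ by convexity, because $0\le s\le\lambda(a_v-a_u)$. Hence
\begin{equation}
\label{eq:lap}
\E\Phi^*\le(1-\theta)e^{-\theta}\Phi .
\end{equation}

{\it The decrease offsets the lost edges.} Fix a node $x$. Let $H$ be the number of heads so far among the coins of the lattice edges at $x$, and let $Z_j$ be the value of $z^H\Phi$ after $j$ laps. Each lap has two such coins. Given the advance draws, $z^H$ is nondecreasing and $\Phi^*$ is nonincreasing in the coins of the lap. By Harris's inequality and (\ref{eq:lap}),
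\[
\E[Z_{j+1}\mid\text{first $j$ laps}]\le(1-p+pz)^2(1-\theta)e^{-\theta}Z_j .
\]
The logarithm of the factor is $(4p-3p^2)\lambda^2/2+O(\lambda^3)$, uniformly in $p$. It is thus at most $\gamma=2\lambda^2/3+C\lambda^3$ for an absolute constant $C>0$. So $e^{-\gamma j}Z_j$ is a nonnegative supermartingale, with $Z_0=nmz^m$.

{\it A low degree makes $Z_j$ large.} The degree of $x$ is always at least $k-H+m-a_x$, and it falls by at most one per lap. Suppose that lap $j+1$ is the first to end with this degree below $(1-\epsilon)k$. After lap $j$ we then had $H+a_x\ge m+\epsilon k-1$. Some pair was also free at that time, since an edge moved later, and so $\Phi\ge z^{a_x}$ even if $a_x=0$. Therefore $Z_j\ge z^{m+\epsilon k-1}$. By the maximal inequality, this happens for some $j\le k/2$ with probability at most
\[
nm\,e^{\gamma k/2}z^{1-\epsilon k}=O\big(n^2e^{-3\epsilon^2k/4}\big)=O\big(n^{-1-3d/2}\big).
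\]
A union bound over $x$ finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main} for $k>n^{3/5}$]
Let $\delta\le k$ be the minimum degree. By Lemma~\ref{lem:degree}, it suffices to show that $\delta\ge(1-\epsilon)k$ is unlikely to occur together with a cut of value less than $\delta$.

The network has no multiple edges, so a side with $s\le\delta$ nodes sends out at least $s(\delta-s+1)\ge\delta$ edges. We need therefore consider only cuts with more than $(1-\epsilon)k$ nodes on each side. If such cuts exist, then $n>2(1-\epsilon)k$, and for large $n$ this gives $m\ge k/2$ and $W\le2$. Lemma~\ref{lem:arcs}, with $t=20$ in part (b), then shows that such a cut with $r$ arcs has
\[
\mu(S)\ge rk/4\qquad\text{and}\qquad\mu(S)\ge8k .
\]
If $X(S)\le k$, then $Q(S)\ge\mu(S)-2k$ by Lemma~\ref{lem:comp}. Lemma~\ref{lem:tail} with $\eta=1/2$ and $a=2k$ yields
\[
\prob(X(S)\le k)\le e^{2k-\mu(S)/2}\le e^{-\mu(S)/4}\le e^{-rk/16}.
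\]
Finally, $\sum_{r\ge1}n^{2r}e^{-rk/16}=O(n^{-d})$.
\end{IEEEproof}

\section{Concluding Remarks}
\label{sec:end}

The ring supplies its own count of the cuts. Each additional arc multiplies their number by at most $n^2$, and divides the failure bound by roughly $n^{d+2}$. This balance explains the constant $d+2$ in both theorems. For $k>n^{3/5}$, the proof also shows that the capacity of the rewired network equals its minimum degree with high probability.

The two navigable models of~\cite{cb} lie outside our theorems, and we comment on them in the notation used there. For the navigable ring with a constant number $q$ of shortcuts per node, no sampling argument is needed. The capacity always lies between $k$, which is that of the lattice, and $k+2q$, which bounds the average degree. The quantity $c_w$ of \cite[Theorem~5]{cb} lies in the same range and $\epsilon c_w\to\infty$, so the interval stated there eventually contains $[k,k+2q]$.

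For Kleinberg networks with independent trials, the lower bound $h(h+3)/2+q$ of \cite[Theorem~4]{cb} fails for some parameters. Take $h=1$, $q=3$ and decay exponent $3$, and let $B$ be a $2\times2$ corner block. All normalizing constants lie in $[1/8,3]$, so a trial hits any given node at distance two with probability at least $1/24$. Each trial therefore crosses the boundary of $B$ with probability at most $23/24$. These probabilities have a bounded sum, since the inverse cube of the distance is summable on the grid. So, with probability bounded away from zero, no shortcut crosses and $X(B)=4<5$. Finding the correct bound for that model is a natural next question.

\end{document}
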